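\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\informal}[2]{\begin{center}\fbox{\parbox{0.93\linewidth}{\textbf{#1} #2}}\end{center}}

\title{A Simpler Proof that Hallucination Detection\\ Is Equivalent to Language Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is detecting hallucinations as hard as identifying a language? Karbasi, Montasser, Sous and Velegkas proved that, given only positive examples, the two tasks are solvable in the limit for the same countable collections. Their reduction from identification runs a growing number of detectors side by side. Its analysis sorts the wrong candidates into two kinds and finds a time after which all those preceding the target are rejected together.

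We prove the full theorem without any analysis of wrong candidates. Following a classical device of formal learning theory, our identifier tests one guess at a time and advances a pointer when the test fails. The proof consists of two observations: the pointer stops, and it can stop only at the target. The reduction remains black-box and effective. It also needs less of the detector, which may miss a hallucination infinitely often provided that it also reports it infinitely often.
\end{abstract}

\section{Introduction}

A language model hallucinates when it produces a false statement. Karbasi, Montasser, Sous and Velegkas \cite{KMSV25} formalized the task of noticing this within the Gold--Angluin framework \cite{Gol67,Ang80}. The true statements form an unknown language $K$ from a countable collection $\cL$, and the outputs of the model form a set $G$. A detector reads an enumeration of $K$, queries $G$, and must eventually settle on whether $G\subseteq K$. Their main theorem says that $\cL$ has a detector exactly when it is identifiable in the limit.

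Turning an identifier into a detector is immediate. The work lies in the converse, where they test the first $t$ languages in round $t$ and output the least index that passes. This rule makes the output depend on every earlier candidate, so their proof, though elementary, has to control all of those candidates at once.

\begin{center}
\emph{Can one identify the target without keeping track of its competitors?}
\end{center}

One can, by letting rejected guesses come up again later. A false alarm then does no lasting harm, and the identifier can act on each alarm as it occurs.

\informal{Informal Result I.}{Walk along the list $1;\ 1,2;\ 1,2,3;\ \ldots$ of indices, taking a step whenever the data or the detector objects to the current language. The walk ends, and it ends at the target.}

The proof never needs two candidates to be rejected in the same round. It therefore applies, unchanged, to detectors for which the least-index rule fails.

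\informal{Informal Result II.}{For identification it suffices that the detector raise finitely many alarms on the target and infinitely many on each strictly larger language of the collection.}

\subsection{Related Work}

\subsubsection{Hallucination detection in the limit}
The model and the equivalence are due to \cite{KMSV25}, whose work followed the study of generation in the limit by Kleinberg and Mullainathan \cite{KM24}. From \cite{KMSV25} we keep the construction for the easy direction, and the idea of testing a candidate both against the data and with the detector. We replace the selection rule in the harder direction, together with its analysis. We know of no later proof of the equivalence by a different route. The least-index argument is also used by Anastasopoulos, Ateniese and Kornaropoulos \cite[Theorem~5.1]{AAK26} to reduce identification to safe generation.

\subsubsection{Verification and identification in formal learning theory}
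The pointer is not our invention. Keeping a hypothesis until it fails is Gold's identification by enumeration \cite{Gol67}. The variant in which each hypothesis recurs infinitely often is familiar from Kelly's ``bumping pointer'' methods \cite{Kel96}. Behind it is the principle that a question with countably many answers is solvable in the limit when each answer is verifiable in the limit. Topological forms of this principle appear in Baltag, Gierasimczuk and Smets \cite{BGS16} and in Genin and Kelly \cite[Theorems~1.2 and~1.3]{GK17}. Gao, Jain, Stephan and Zeugmann \cite{GJSZ18} study verifiers for languages presented by positive examples. Our contribution is to use the pointer to simplify the proof of the theorem of \cite{KMSV25}. Our proof of that theorem invokes no result from any of these works.

\section{Model and Formal Results}

\subsection{Model}
We use the model of \cite{KMSV25}. Let $\cL=\{L_1,L_2,\ldots\}$ be a collection of subsets of a countable domain $\cX=\{x_1,x_2,\ldots\}$. Languages may be finite or infinite, and one language may have several indices. Algorithms may ask whether $x\in L_i$ for any $x$ and $i$.

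An adversary chooses a target $K\in\cL$ and an \emph{enumeration} $E=(w_1,w_2,\ldots)$ of $K$, that is, a sequence whose set of terms is $K$. By round $t$ an algorithm has seen $E_t=(w_1,\ldots,w_t)$. We write $E_t\subseteq L$ if all these terms lie in $L$.

A \emph{detector} $\cD$ also has access to a set $G\subseteq\cX$. In each round it makes finitely many membership queries to $G$ and answers $1$ (accept) or $0$ (alarm). We write $\cD^G(E_t)$ for its answer in round $t$. Any algorithm can evaluate $\cD^{L_i}(E_t)$, by running $\cD$ from the start on $E_t$ and answering its queries according to $L_i$.

\begin{definition}[Hallucination Detection in the Limit \cite{KMSV25}]\label{def:detect}
A detector $\cD$ detects hallucinations in the limit for $\cL$ if, for every $K\in\cL$, every enumeration $E$ of $K$ and every $G\subseteq\cX$, we have $\cD^G(E_t)=\mathbf{1}\{G\subseteq K\}$ for all large $t$.
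\end{definition}

\begin{definition}[Language Identification in the Limit \cite{Gol67}]\label{def:identify}
The collection $\cL$ is identifiable in the limit if some algorithm maps $E_t$ to an index $i_t$ so that, for every $K\in\cL$ and every enumeration $E$ of $K$, the sequence $(i_t)$ is eventually constant and its final value $i$ satisfies $L_i=K$.
\end{definition}

As in \cite{KMSV25}, algorithms are not required to be computable. Both reductions below are nevertheless computable from the given algorithm, the membership oracles and the listing of $\cX$. Hence the equivalence holds for computable algorithms as well.

\subsection{Formal Results}

\begin{theorem}[{\cite[Theorem~2.1]{KMSV25}}]\label{thm:main}
For every countable collection $\cL$ over a countable domain, hallucination detection in the limit is possible for $\cL$ if and only if $\cL$ is identifiable in the limit.
\end{theorem}

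Appendix~\ref{app:prelim} recalls the resulting characterization by Angluin's condition. Our proof also shows that a weaker guarantee than Definition~\ref{def:detect} is enough.

\begin{definition}[One-Sided Detection]\label{def:onesided}
A detector $\cD$ is a one-sided detector for $\cL$ if, for all $K,G\in\cL$ with $K\subseteq G$ and every enumeration $E$ of $K$,
\[
\bigl(\cD^G(E_t)=1\text{ for all large }t\bigr)\iff G=K.
\]
\end{definition}

\begin{corollary}\label{cor:onesided}
A countable collection has a one-sided detector if and only if it is identifiable in the limit.
\end{corollary}

\section{Overview of the Approach}

This section contains the complete proofs.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Language identification $\implies$ hallucination detection.}
This direction is as in \cite{KMSV25}: the identifier's guess stands in for $K$.

\begin{lemma}\label{lem:easy}
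If $\cL$ is identifiable in the limit, then hallucination detection in the limit is possible for $\cL$.
\end{lemma}

\begin{proof}
In round $t$, obtain the identifier's guess $i_t$, and raise an alarm exactly when one of $x_1,\ldots,x_t$ lies in $G\setminus L_{i_t}$. For large $t$ this set is $G\setminus K$, which for large $t$ meets $\{x_1,\ldots,x_t\}$ if and only if it is nonempty.
\end{proof}

\paragraph{Hallucination detection $\implies$ language identification.}
Here we depart from \cite{KMSV25}.

\begin{lemma}\label{lem:hard}
If $\cD$ detects hallucinations in the limit for $\cL$, then Algorithm~\ref{alg:pointer} identifies $\cL$ in the limit.
\end{lemma}

\begin{algorithm}[H]
\caption{Identification with One Pointer}\label{alg:pointer}
\begin{algorithmic}[1]
\Require a detector $\cD$ and an enumeration $E$ of the target
\State Place a pointer at the start of the list $1;\ 1,2;\ 1,2,3;\ \ldots$
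\For{$t=1,2,\ldots$}
  \State Output the index $i$ under the pointer.
  \State If $E_t\not\subseteq L_i$ or $\cD^{L_i}(E_t)=0$, move the pointer one entry to the right.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{The pointer stops.} We always have $E_t\subseteq K$, and from some round on $\cD^K(E_t)=1$. From that round on the pointer cannot get past an index of $K$, and there is one ahead of it in the list.

\emph{It stops at the target.} If it stays forever at $i$, then $E_t\subseteq L_i$ and $\cD^{L_i}(E_t)=1$ for all large $t$. The first condition gives $K\subseteq L_i$, since $E$ enumerates $K$, and the second gives $L_i\subseteq K$, since $\cD$ is eventually correct.
\end{proof}

The two lemmas prove Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:onesided}}

\begin{proof}
The detector of Lemma~\ref{lem:easy} is in particular one-sided. Conversely, the proof of Lemma~\ref{lem:hard} uses two facts about $\cD$: it accepts $K$ in all large rounds, and if it accepts a language $L_i\supseteq K$ in all large rounds then $L_i=K$. These are the two implications of Definition~\ref{def:onesided}.
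\end{proof}

\paragraph{Comparison with the least-index argument.}
In round $t$, the identifier of \cite{KMSV25} computes which of the first $t$ languages contain the sample and simulates $t$ copies of the detector. It outputs the least index passing both tests, or a default if there is none. The proof takes the least index $z$ of $K$ and splits $L_1,\ldots,L_{z-1}$ into the strict supersets of $K$ and the rest. It chooses a convergence time of the detector for each strict superset, and a missing string and its arrival time for each of the rest. It then treats $L_z$ and combines the three resulting thresholds.

Of these steps, only the treatment of the target remains in our proof. There is no least index, no partition of the candidates and no maximum of convergence times. The algorithm simulates the detector once per round and has no default case.

The earlier argument can be written more tersely, but any version of it must show that all predecessors of $z$ fail in every late round, because otherwise its algorithm is incorrect. The next example shows that our proof does not rely on this step, even implicitly.

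\begin{example}
Let $L_1=\{a,b\}$ and $L_i=\{a\}$ for $i\ge2$. Let $\cD$ raise an alarm exactly when $t$ is even, $b\in G$, and $b$ has not appeared in $E_t$. This is a one-sided detector. On the enumeration $a,a,\ldots$, index $1$ passes both tests in the odd rounds only, while index $2$ always passes. The least-index rule therefore outputs $1,2,1,2,\ldots$ forever. Algorithm~\ref{alg:pointer} moves in rounds $2$ and $4$ and outputs $2$ from round $5$ on.
\end{example}

\section{Conclusion}
A candidate language that permanently survives the data contains the target, and one that permanently survives the detector is contained in it. A pointer on a repeating list finds such a survivor, and this is all that the harder half of the theorem of \cite{KMSV25} requires. Composing the two reductions also upgrades any one-sided detector, whose guarantee concerns only nested pairs within $\cL$, to a detector that converges to the correct answer on every $G\subseteq\cX$.

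\appendix
\section{Preliminaries}\label{app:prelim}

Nothing in this appendix is used in the proofs above. A \emph{tell-tale} for $L\in\cL$ is a finite set $T\subseteq L$ such that no $L'\in\cL$ satisfies $T\subseteq L'\subsetneq L$.

\begin{theorem}[{Angluin \cite{Ang80}; see also \cite[Section~4.1]{KW25}}]
A countable collection is identifiable in the limit, by an algorithm that need not be computable, if and only if each of its languages has a tell-tale.
\end{theorem}

Together with Theorem~\ref{thm:main}, this recovers \cite[Corollary~2.2]{KMSV25}: hallucination detection in the limit is possible for $\cL$ exactly when every language in $\cL$ has a tell-tale.

\end{document}
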